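# A Short Proof of the Complexity Bound for Cubic Regularization with Adaptive Hessian Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filho and Gonçalves bounded the iteration complexity of an inexact, nonmonotone cubic regularization method that reuses each Hessian approximation for a variable number of steps. This note gives a short proof of their main theorem under the same assumptions: the objective is bounded below and is the sum of a function with Lipschitz continuous Hessian and a proper closed convex function. The proof measures all derivative errors by one scalar, the relaxation term of the acceptance test, so that the reuse of Hessians enters only one lemma. It yields an explicit inequality that implies the original one for all values of the parameters and has a milder dependence on the Lipschitz and inexactness constants.

**keywords:** Cubic regularization method; Lazy Hessians; Nonmonotone line search; Iteration-complexity analysis

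**AMS subject classifications:** 49M15, 65K05, 90C26.

## 1 Introduction

Consider the composite problem

$$\min_{x\in Q} F(x):=f(x)+\psi(x), \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is of class $C^2$, $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $Q$ is the domain of $\psi$. Two assumptions are in force throughout:

**(A1)** $\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$;

**(A2)** $F\ge F^\star$ on $Q$, for some $F^\star\in\mathbb R$.

Cubic regularization (CR) methods [7, 8] obtain the next iterate by minimizing the sum of $\psi$ and the model

$$M^{g,B}_{x,\sigma}(y):=f(x)+\langle g,y-x\rangle+\frac12\langle B(y-x),y-x\rangle+\frac\sigma6\|y-x\|^3, \tag{2}$$

where $g$ and $B$ stand in for $\nabla f(x)$ and $\nabla^2f(x)$. In the variant of Filho and Gonçalves [4], both are inexact, $\sigma$ is found by a nonmonotone line search, and each matrix $B$ is reused a variable number of times, at most $m_{\max}$. Their main result [4, Theorem 5] is an explicit bound on the sum of the stationarity residuals raised to the power $3/2$. It shows that an $\varepsilon$-approximate critical point is reached within $\mathcal O((m_{\max}+1)^{1/2}\varepsilon^{-3/2})$ outer iterations.

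The proof in [4] consists of two propositions, four lemmas and a final computation. It follows three errors separately: that of the gradient, that of the Hessian when it is computed, and the drift of the Hessian while it is reused. Young's inequality is applied five times, with five free parameters. Function values and residuals are then each summed block by block, with the first iteration of every block treated separately.

Our proof starts from the observation that the acceptance test already contains a common measure of the three errors. Write its relaxation term as a multiple of $w_t^3$. Then the Hessian error, drift included, is at most a multiple of $w_t$, and the gradient error is at most a multiple of $w_t^2$. Moreover, $\sum w_t^3$ is controlled by the sum of the cubed step lengths. These facts form Lemma 3, after which blocks play no role. The line search terminates because $u^2v+uv^2\le u^3+v^3$, and the theorem follows from one telescoping sum and the inequalities of Hölder and Minkowski. No auxiliary parameter has to be tuned.

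The resulting bound (Theorem 1) implies the inequality of [4] with its stated constants (Corollary 2). For a fixed initial regularization parameter, it grows like $L^{3/2}$, whereas the bound in [4] grows like $L^{9/4}$.

**Previous related works.** The algorithm and the theorem are those of [4], and we know of no other proof of that theorem. Several ingredients below come from analyses of related methods.

Wang, Zhou, Liang and Lan [9] tied the derivative errors to the previous step and charged them to that step in a telescoping sum. Grapiglia, Gonçalves and Silva [6] combined such errors with a nonmonotone line search. The doubling argument that ends our Lemma 4 is standard, and we use it in the form found in [5, Lemma 3.2]. Both [5] and [9] split cross terms by $u^2v\le u^3+v^3$. None of these three works reuses Hessians.

Doikov, Chayti and Jaggi [2] analyzed CR with lazy Hessians and bounded the accumulated drift by the cubed step lengths. Doikov and Grapiglia [3] extended this to inexact derivatives and composite problems, with a fixed reuse length. Our one-step Taylor estimates are of the same type as theirs. Keeping the weight $\sigma$ on each cubed step, so that only $\sigma^{1/2}$ enters the final bound, is also done in [3, 8]. Chayti and Jaggi [1] treat variable delays by counting how often each step is charged, with a regularization schedule that requires $L$.

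The contribution of this note is the reduction of the whole analysis of [4] to the single sequence $\{w_t\}$, together with the sharper bound that results.

**Organization of the paper.** Section 2 collects the elementary facts that we need. The method and the results are stated in Section 3, and the proofs are in Subsection 3.1. Section 4 concludes.

## 2 Preliminary

We use the Euclidean norm for points and gradients and the spectral norm for matrices. For a finite sequence $u=(u_t)$ of nonnegative numbers, $\|u\|_p:=(\sum_tu_t^p)^{1/p}$.

**Definition 1.** *A point $x\in Q$ is an $\varepsilon$-approximate critical point of (1) if some $\psi'(x)\in\partial\psi(x)$ satisfies $\|\nabla f(x)+\psi'(x)\|\le\varepsilon$.*

Under (A1), Taylor's formula gives (see [8, Lemma 1])

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\frac L2\|s\|^2,\qquad\forall\,x,s\in\mathbb R^n. \tag{3}$$

For any vector $g$ and matrix $B$, the fundamental theorem of calculus gives

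$$f(x+s)-f(x)-\langle g,s\rangle-\frac12\langle Bs,s\rangle=\int_0^1\langle\nabla f(x+\xi s)-g-\xi Bs,\,s\rangle\,d\xi. \tag{4}$$

Finally, since $(u-v)^2(u+v)\ge0$,

$$u^2v+uv^2\le u^3+v^3,\qquad\forall\,u,v\ge0. \tag{5}$$

## 3 The method and its iteration complexity

We state [4, Algorithm 1] with its two inner loops written as one. Throughout,

$$N:=m_{\max}+1,\qquad r_t:=\|x_t-x_{t-1}\|.$$

---

**Algorithm 1** (Filho and Gonçalves [4])

**Step 0.** The data are $x_{-1},x_0\in Q$, $\sigma_0>0$, $\theta,\bar\kappa_g,\bar\kappa_B\ge0$, and integers $0\le m_{\min}\le m_{\max}$. Set $t:=0$.

**Step 1.** Open a block: set $a:=t$ and pick an integer $m\in[m_{\min},m_{\max}]$. Let $(\gamma_1,\gamma_2):=(m+1,1)$ if $a=0$, and $(\gamma_1,\gamma_2):=(12,m+1)$ if $a>0$.

**Step 2.** Let $i$ be the least nonnegative integer with $2^{i-1}\sigma_t\ge\sigma_0N$.

**Step 2.1.** Set $\sigma:=2^i\sigma_t$. Choose $g$ and, if $t=a$, a symmetric matrix $B$, such that

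$$\|g-\nabla f(x_t)\|\le2^{1-i}\bar\kappa_gr_t^2,\qquad\|B-\nabla^2f(x_a)\|\le2^{1-i}\bar\kappa_Br_a. \tag{6}$$

If $t>a$, only the first condition is imposed, and $B$ is the matrix with which $x_{a+1}$ was accepted.

**Step 2.2.** Find $y$ and $\psi'(y)\in\partial\psi(y)$ with

$$M^{g,B}_{x_t,\sigma}(y)+\psi(y)\le F(x_t),\qquad\|\nabla M^{g,B}_{x_t,\sigma}(y)+\psi'(y)\|\le\theta\|y-x_t\|^2. \tag{7}$$

**Step 2.3.** Go to Step 3 if

$$F(x_t)-F(y)\ge\frac\sigma{12}\|y-x_t\|^3-\frac{\sigma_0}8e_t,\qquad e_t:=\gamma_2r_t^3+\frac{r_a^3}{\gamma_1}+\frac{\|x_t-x_a\|^3}{4m(m+1)}, \tag{8}$$

where the last term of $e_t$ is omitted when $t=a$. If not, increase $i$ by one and repeat Step 2.1.

**Step 3.** Set $x_{t+1}:=y$, $\sigma_{t+1}:=\sigma/2$ and $t:=t+1$. Go to Step 2 if $t\le a+m$, and to Step 1 otherwise.

---

**Remark 1.** *(i) Test (8) is condition (17) of [4] when $t=a$, and condition (19) of [4] when $t>a$. The index $\hat t$ used there is $a+1$.*

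*(ii) The blocks $\{a,\dots,a+m\}$ partition the iteration indices. We call one pass through Steps 2.1–2.3 a trial.*

*(iii) Every trial can be carried out. Exact derivatives satisfy (6). The function $M^{g,B}_{x_t,\sigma}+\psi$ is closed and coercive, and any of its global minimizers satisfies (7).*

Below, $\psi'(x_{t+1})$ is the subgradient from the accepted trial of iteration $t$.

**Theorem 1.** *Under (A1) and (A2), define*

$$\mu:=\max\Big\{\tfrac32\sigma_0,\ 6\sqrt{\sigma_0L},\ 6\sqrt{\sigma_0\bar\kappa_B},\ 12\bar\kappa_g\Big\},\qquad\nu:=\tfrac43\mu+\theta+4L+6\bar\kappa_B. \tag{9}$$

*Then each iteration of Algorithm 1 ends after finitely many trials and, for every $T\ge1$,*

$$\sum_{t=0}^{T-1}\|\nabla f(x_{t+1})+\psi'(x_{t+1})\|^{\frac32}\le N^{\frac12}\nu^{\frac32}\left(\frac{32(F(x_0)-F^\star)}{\sigma_0}+8r_0^3\right). \tag{10}$$

The main theorem of [4] is a consequence.

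**Corollary 2** ([4, Theorem 5]). *Under (A1) and (A2), for every $T\ge1$,*

$$\sum_{t=0}^{T-1}\|\nabla f(x_{t+1})+\psi'(x_{t+1})\|^{\frac32}\le\frac{48\bar\lambda(F(x_0)-F^\star)}{\sigma_0}+6\Big(2\bar\lambda+\bar\kappa_B^{\frac32}+\bar\kappa_g^{\frac32}\Big)r_0^3, \tag{11}$$

*where*

$$\bar\lambda:=\frac{2N^{\frac12}\Big[10L^{\frac32}+16\bar\kappa_B^{\frac32}+\sigma_0^{\frac32}+(\theta+4L+3\bar\kappa_B)\sigma_0^{\frac12}+114\bar\kappa_g^3\sigma_0^{-\frac32}\Big]^{\frac32}}{\sigma_0^{\frac34}}+\frac{4\sqrt2\,\bar\kappa_g^{\frac32}}{N}.$$

*In particular, Algorithm 1 finds an $\varepsilon$-approximate critical point of (1) within $\mathcal O((m_{\max}+1)^{1/2}\varepsilon^{-3/2})$ outer iterations.*

**Remark 2.** *Up to absolute constants, $\nu$ equals $\sigma_0+\theta+L+\bar\kappa_B+\bar\kappa_g$. For fixed $\sigma_0$, the bound (10) therefore grows with exponent $3/2$ in each of $L$, $\bar\kappa_B$ and $\bar\kappa_g$. The corresponding exponents in (11) are $9/4$, $9/4$ and $9/2$.*

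### 3.1 Proofs of Theorem 1 and Corollary 2

Dividing $f,\psi,F^\star,L,\theta,\bar\kappa_g,\bar\kappa_B$ and all $g,B,\sigma_t$ by $\sigma_0$ gives a run of Algorithm 1 with the same iterates. It also divides both sides of (10) and (11) by $\sigma_0^{3/2}$. We may thus assume that $\sigma_0=1$.

Define $w_t\ge0$ by $Nw_t^3=\frac32e_t$. This number is the same for all trials of iteration $t$, and test (8) becomes

$$12\big(F(x_t)-F(y)\big)\ge\sigma\|y-x_t\|^3-Nw_t^3. \tag{12}$$

The first lemma contains everything we need to know about the reuse of Hessians.

**Lemma 3.** *(a) In a trial with index $i$ at iteration $t$, for all $s\in\mathbb R^n$,*

$$\|\nabla f(x_t+s)-g-Bs\|\le\frac L2\|s\|^2+N\Big(\frac32L+4\bar\kappa_B\Big)w_t\|s\|+2^{1-i}N\bar\kappa_gw_t^2. \tag{13}$$

*(b) For every $T\ge1$,*

$$\sum_{t=0}^{T-1}w_t^3\le\frac{3r_0^3}N+\frac{13}8\sum_{k=1}^{T-1}r_k^3. \tag{14}$$

*Proof.* (a) Each of the three terms of $e_t$ is at most $\frac23Nw_t^3$. Since $\gamma_2\ge1$, $\gamma_1\le12N$ and $m(m+1)\le N^2$, we obtain

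$$r_t^2\le Nw_t^2,\qquad r_a\le2Nw_t,\qquad\|x_t-x_a\|\le\tfrac32Nw_t.$$

Hence (6) gives $\|g-\nabla f(x_t)\|\le2^{1-i}N\bar\kappa_gw_t^2$. The matrix $B$ satisfies (6) for some nonnegative index, so (A1) gives

$$\|B-\nabla^2f(x_t)\|\le2\bar\kappa_Br_a+L\|x_t-x_a\|\le N\big(\tfrac32L+4\bar\kappa_B\big)w_t.$$

Now (13) follows from (3) and the triangle inequality.

(b) By the triangle and Hölder inequalities, $\|x_t-x_a\|^3\le(t-a)^2\sum_{k=a+1}^tr_k^3$. Insert this into $\sum_{t<T}e_t$ and collect the coefficient of each $r_k^3$ with $0\le k<T$. Only the block $\{a,\dots,a+m\}$ containing $k$ contributes, and the coefficient is at most

$$\gamma_2+\frac{m+1}{\gamma_1}\quad\text{if }k=a,\qquad\gamma_2+\frac{1^2+\dots+m^2}{4m(m+1)}=\gamma_2+\frac{2m+1}{24}\quad\text{if }k>a.$$

This equals $2$ for $k=0$ and is at most $\frac{13}{12}N$ for $k\ge1$. Multiplying by $3/(2N)$ gives (14). □

Next we bound the regularization parameters.

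**Lemma 4.** *Each iteration ends after finitely many trials, and*

$$N\le\sigma_{t+1}\le\bar\sigma:=N\mu^3+2L,\qquad\forall\,t\ge0.$$

*Proof.* We first show that a trial with $i\ge1$ and $\sigma\ge\bar\sigma$ is accepted. Put $r:=\|y-x_t\|$. Combine the first inequality in (7) with (4), and bound the integrand by (13). Since $9L+24\bar\kappa_B\le\mu^2$ and $12\bar\kappa_g\le\mu$ by (9), we get

$$\begin{aligned}
12\big(F(y)-F(x_t)\big)&\le(2L-2\sigma)r^3+N(9L+24\bar\kappa_B)w_tr^2+12N\bar\kappa_gw_t^2r\\
&\le(2L-2\sigma)r^3+N\big[(\mu r)^2w_t+(\mu r)w_t^2\big]\\
&\le(\bar\sigma-2\sigma)r^3+Nw_t^3,
\end{aligned}$$

where the last step is (5). As $\sigma\ge\bar\sigma$, test (12) holds.

Note that $\bar\sigma\ge2N$, because $\mu\ge3/2$. Suppose that $\sigma_t\le\bar\sigma$, which is true for $t=0$, and let $\ell$ be the least integer with $2^\ell\sigma_t>\bar\sigma$. Then $\ell\ge1$ and $2^{\ell-1}\sigma_t>N$. Thus Step 2 starts at an index no larger than $\ell$, and the trial with index $\ell$ is accepted if it is reached. It follows that $\sigma_{t+1}\le2^{\ell-1}\sigma_t\le\bar\sigma$, which closes the induction. The lower bound is enforced by Step 2. □

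**Proof of Theorem 1.** Finite termination was shown in Lemma 4. For $0\le t<T$, put

$$G_t:=\|\nabla f(x_{t+1})+\psi'(x_{t+1})\|,\qquad\rho_t:=(\sigma_{t+1}/N)^{\frac13}r_{t+1}\ge r_{t+1},$$

and define $R\ge0$ by $NR^3=32(F(x_0)-F^\star)+8r_0^3$.

The accepted trial of iteration $t$ has $\sigma=2\sigma_{t+1}$. Summing (12), and then using (A2) and (14), we find

$$\frac{12(F(x_0)-F^\star)}N\ge2\|\rho\|_3^3-\|w\|_3^3\ge\frac38\|\rho\|_3^3-\frac{3r_0^3}N.$$

Hence $\|\rho\|_3\le R$. Returning to (14), $\|w\|_3^3\le\frac38R^3+\frac{13}8R^3=2R^3$, so $\|w\|_3\le\frac43R$.

For the accepted trial and $s=x_{t+1}-x_t$, the gradient of the model at $x_{t+1}$ is $g+Bs+\sigma_{t+1}r_{t+1}s$. The second inequality in (7) therefore gives

$$G_t\le(\sigma_{t+1}+\theta)r_{t+1}^2+\|\nabla f(x_t+s)-g-Bs\|.$$

By Lemma 4, $\sigma_{t+1}/N\le\mu^3+2L\le(\mu+L)^3$, and so

$$\sigma_{t+1}r_{t+1}^2=N(\sigma_{t+1}/N)^{\frac13}\rho_t^2\le N(\mu+L)\rho_t^2.$$

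Together with (13), $r_{t+1}\le\rho_t$ and $i\ge0$, this yields

$$\frac{G_t}N\le\Big(\mu+\theta+\frac32L\Big)\rho_t^2+\Big(\frac32L+4\bar\kappa_B\Big)\rho_tw_t+2\bar\kappa_gw_t^2.$$

Take the norm $\|\cdot\|_{3/2}$ over $t$. Minkowski's inequality, and Hölder's inequality in the form $\|(u_tv_t)\|_{3/2}\le\|u\|_3\|v\|_3$, give

$$\frac{\|G\|_{3/2}}N\le\Big(\mu+\theta+\frac72L+\frac{16}3\bar\kappa_B+\frac{32}9\bar\kappa_g\Big)R^2\le\nu R^2,$$

because $4\bar\kappa_g\le\mu/3$. Thus $\sum_tG_t^{3/2}\le N^{3/2}\nu^{3/2}R^3$, which is (10). □

**Proof of Corollary 2.** Let $q:=10L^{3/2}+16\bar\kappa_B^{3/2}+114\bar\kappa_g^3$ and $\Lambda:=1+q+\theta+4L+3\bar\kappa_B$, so that $\bar\lambda\ge2N^{1/2}\Lambda^{3/2}$. The arithmetic-geometric mean inequality for $\frac12,\frac12,q$ gives $(1+q)^3\ge\frac{27}4q$. Hence

$$\mu^3=\max\Big\{\tfrac{27}8,\ 216L^{\frac32},\ 216\bar\kappa_B^{\frac32},\ 1728\bar\kappa_g^3\Big\}\le\max\Big\{\tfrac{27}8,\ 22q\Big\}\le\tfrac{27}8(1+q)^3.$$

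Therefore $\frac43\mu\le2(1+q)$, $\nu\le2\Lambda$, and $N^{1/2}\nu^{3/2}\le\sqrt2\,\bar\lambda\le\frac32\bar\lambda$. The right-hand side of (10) is then at most $48\bar\lambda(F(x_0)-F^\star)+12\bar\lambda r_0^3$, which proves (11).

Finally, let $C$ denote the right-hand side of (10). If $T\ge\max\{1,C\varepsilon^{-3/2}\}$, then $G_t\le\varepsilon$ for some $t<T$. Since $C$ is $N^{1/2}$ times a quantity independent of $N$ and $\varepsilon$, the last assertion follows. □

**Remark 3.** *Lemma 4 replaces [4, Lemma 10], which needs two corrections. First, that lemma overlooks the rounding to a power of two in the choice of the initial index. For $m_{\max}=2$ one always has $\sigma_1\ge4\sigma_0$, while the upper bound stated there tends to $3\sigma_0$ as $L,\bar\kappa_B,\bar\kappa_g\to0$. Second, its proof lets the accuracy of a reused matrix improve with the current trial index, although that accuracy is fixed at the start of the block. The argument above accounts for both points and shows that [4, Theorem 5] is valid as stated.*

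## 4 Conclusion

Under (A1) and (A2), the complexity theorem of [4] follows from two properties of the relaxation term in the acceptance test: it dominates the derivative errors, and its sum is absorbed by the cubic decrease terms. The blocks and the rule for choosing their lengths matter only in checking these two properties. The same argument gives the bound (10), whose dependence on $L$, $\bar\kappa_B$ and $\bar\kappa_g$ improves on the original one.
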